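# THE CRITICAL POPULATION SIZE FOR FINDING ALL THE MAXIMA

Claude

*Autonomous unpublished manuscript*

We study the diversity-preserving genetic algorithm introduced by Cerf in 1996. Above a critical population size, its equilibrium law concentrates, as the perturbations vanish, on populations in which every global maximum is represented. The known bound on this size is exponential in the number $k$ of maxima and exceeds the cardinality of the largest level set. We replace it by a bound which is linear in $k$ and ignores the sizes of the other level sets. Its main term is read on a hierarchical clustering of the maxima. For a class of symmetric landscapes, the new bound is correct within a factor of order $\ln k$, and in many cases it is the exact critical size. We also give an explicit estimate valid when the perturbations do not vanish.

*Key words and phrases.* Genetic algorithms, critical population size, metastability, minimal spanning trees.

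**1. Introduction.** A genetic algorithm without elitism can lose its best individuals. A large population makes such losses rare, but it has to be paid for at each generation. We ask how many individuals are needed to find all the maxima of a function and to hold them together.

Cerf [2, 4] brought genetic algorithms within the scope of the Freidlin–Wentzell theory [9]. In [3], he designed a selection mechanism which shares the population among the distinct points of equal fitness. His main result ([3], Theorem 8.1) states that, when the population size is at least a critical value $m^*$, the limiting equilibrium law is uniform over a set $K^*$ of populations containing all the $k$ maxima. His upper bound on $m^*$ ([3], Corollary 15.6) is

$$\max\left(2(\Lambda+3)+\frac4\rho\,(2^kV^*+V^+),\ \frac{2^{k+1}(k+1)V^*}{\min(a,c\delta^*)}\right).\tag{1}$$

Here $a,c$ are the parameters of the mutation and the selection, $\delta^*$ is the gap below the maximal fitness, $\Lambda$ is the largest cardinality of a level set, and $V^*,V^+,\rho$ are communication costs. Because of $\Lambda$ and $2^k$, this bound is often larger than the search space itself.

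The same asymptotic regime was later studied for other schemes by François [7, 8], Albuquerque and Mazza [1], Rigal and Truffet [12] and Suzuki [14]. For the simple genetic algorithm with ranking selection on $\{0,1\}^N$, Cerf ([5], Theorem 3.6) showed that a population of order $N\ln N$ suffices, in a suitable regime, without vanishing perturbations. These works ensure the presence of some maximum. Runtime analyses of diversity mechanisms do address several optima, mostly for particular test functions [13]. We know of no improvement of (1).

We keep the algorithm of [3] unchanged. A simple consequence of our main theorem is

$$m^*\le 2(k+1)\left(1+\frac{aR+c(R-1)\Delta}{\min(a,c\delta^*)}\right),\tag{2}$$

where $R$ is the diameter of the mutation graph and $\Delta$ is the oscillation of the fitness. The theorem itself is finer, and we prove lower bounds which often match it exactly. In the examples of Section 5, two antipodal peaks on $\{0,1\}^N$ give $m^*=6N$, where (1) exceeds $2^{N+1}$. The Hamming code of length 7 gives $m^*=102$, where (1) exceeds $10^7$.

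Instead of comparing graphs over all the attractors, we follow the maxima one by one. They are lost almost independently, and those which remain regenerate the others. Comparing the cost of one loss with the cost of one recovery, in the spirit of Ellison's radius and coradius [6], is the idea behind (2). To go further, we use the fact that neighboring maxima protect each other. Our rule for the lifetime of a group of maxima is the logarithmic form of the merging rule in the renormalization of the disordered contact process by Hooyberghs, Iglói and Vanderzande [10]. Ménard and Singh [11] use a related cumulative merging. We prove directly the version needed here.

Our lower bounds concern two crossovers which create no new individual, and in general they leave a logarithmic gap. We do not obtain an exact formula for every landscape.

Sections 2 and 3 describe the algorithm and the clusters of maxima. The results are stated in Section 4 and illustrated in Section 5. Sections 6–8 prove the upper bound and Section 9 the lower bounds. Two short proofs are left to the Appendix.

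*General conventions.* In asymptotic statements, $m$ is fixed and the parameter $l$ goes to infinity. The constants in $O(\cdot)$, and the positive constant $p$, which may change from line to line, do not depend on $l$, on the time or on the initial state. "With high probability" (w.h.p.) means with probability tending to 1, uniformly over the initial states and the times considered.

**2. The algorithm.** Let $f$ be a positive nonconstant function on a finite set $E$. Let $\bar f$ be its maximal value, $f^*$ the set of its global maxima and $k=|f^*|$. We put

$$\delta^*=\min_{i\notin f^*}\big(\bar f-f(i)\big),\qquad \Delta=\bar f-\min f.$$

The mutation kernel $\alpha$ is an irreducible Markov kernel on $E$. A point $j\ne i$ is a *neighbor* of $i$ if $\alpha(i,j)>0$. A *path* with $r$ steps is a sequence $e_0,\dots,e_r$ of distinct points, each a neighbor of the preceding one. The diameter $R$ is the least integer such that any point can be joined to any other in at most $R$ steps.

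The crossover kernel $\beta$ is a Markov kernel on $E\times E$ such that

$$\beta((i,i),(i,i))=1\quad(i\in f^*),\qquad \beta((i,j),(i,j))>0\quad(i,j\in E).\tag{3}$$

These conditions are weaker than conditions (1)–(3) of [3], a relaxation suggested in Section 9 of that paper. Two kernels play a special role. Under $\beta_0$, the two parents are merely exchanged with probability $1/2$. Under $\beta_1$, each child independently copies a uniformly chosen parent.

A population is an element $x$ of $E^m$. Its coordinates are called *sites*, and $[x]$ is the set of the points they hold. For $l\ge2$, one generation consists of three stages:

$$X_n\xrightarrow{\text{mutation}}Y_n\xrightarrow{\text{crossover}}Z_n\xrightarrow{\text{selection}}X_{n+1}.$$

2.1. *Mutation.* Independently at each site, $i$ becomes $j\neq i$ with probability $\alpha(i,j)l^{-a}$, where $a>0$.

2.2. *Crossover.* The kernel $\beta$ acts independently on the pairs of sites $(1,2),(3,4),\dots$. If $m$ is odd, the last site is left unchanged.

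2.3. *Selection.* Put $q_h=\lfloor m/(2(h+1))\rfloor$. For each value $\lambda$ of $f$ on $[Z_n]$, let $h$ be the number of points of $[Z_n]$ at level $\lambda$. The first $2hq_h$ sites are cut into $h$ *blocks* of $2q_h$ consecutive sites. These blocks are assigned to the $h$ points by a uniform bijection, independently for each level. The other sites are *free* for this level. Site $m$ is always free.

Each site then draws independently a level $\lambda\in f([Z_n])$, with probability proportional to $l^{c\lambda}$, where $c>0$. It receives the point assigned to its block for this level. If it is free, it receives a uniformly chosen point of $[Z_n]$ at this level.

We assume throughout that $m\ge2(k+1)$, so that $q_k\ge1$. The *ideal attractor* $K^*$ consists of the populations whose $k$ blocks of length $2q_k$ are filled with the $k$ maxima, one per block, and whose free sites hold maxima. Let $\pi^*$ be the uniform law on $K^*$.

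The selection depends on $Z_n$ only through $S_n=[Z_n]$. Hence $(S_n)$ is a Markov chain on subsets of $E$, and we will work mostly with this chain. As shown in Section 7, $(S_n)$ and $(X_n)$ converge in law to unique stationary measures $\nu_l$ and $\mu_l$.

DEFINITION 2.1. The size $m$ is *good* if $\mu_l\to\pi^*$ as $l\to\infty$. The *critical size* $m^*$ is the least integer, not smaller than $2(k+1)$, such that every $m\ge m^*$ is good.

**3. The tree of the maxima.** For distinct $i,j$ in $f^*$, let

$$w(i,j)=\min\Big\{ar+c\sum_{u=0}^r\big(\bar f-f(e_u)\big)\Big\},$$

the minimum being over the paths from $i$ to $j$. The constant $V^*$ in (1) is the largest of these costs. For a nonempty proper subset $D$ of $f^*$, we put

$$v(D)=\min\{w(i,j):\ i\in f^*\setminus D,\ j\in D\}.$$

For $t\ge0$, let $G_t$ be the graph on $f^*$ with an arrow $i\to j$ whenever $w(i,j)\le t$. Let $\mathscr C_t$ be its partition into strongly connected components. A *cluster* is a member of some $\mathscr C_t$. Under inclusion, the clusters form a tree with root $f^*$, whose leaves are the singletons.

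We denote by $b(C)$ the least $t$ such that $C\in\mathscr C_t$. For $C\ne f^*$, we denote by $b^+(C)$ the value of $b$ at the parent of $C$. Thus $C\in\mathscr C_t$ exactly when $b(C)\le t<b^+(C)$.

DEFINITION 3.1. Let $r(B)$ be the number of children of the cluster $B$. We put

$$L(C)=\sum_{B\subset C,\ |B|\ge2}\big(r(B)-1\big)\,b(B),\qquad \Theta=\max_{C\ne f^*}\frac{L(C)+b^+(C)}{|C|},$$

where $B$ and $C$ range over clusters. If $k=1$, we put $\Theta=0$.

When $w$ is symmetric, $b^+(C)=v(C)$, and Kruskal's algorithm shows that $L(C)$ is the length of a minimal spanning tree of $C$. So $\Theta$ is the largest cost per point of connecting a cluster to the other maxima.

The cost of reaching a first maximum is measured by

$$U=\max_{i\in E}\ \min\Big\{ar+c\sum_{u=0}^r\Big(\max_{u'\le u}f(e_{u'})-f(e_u)\Big)\Big\},$$

the minimum being over the paths from $i$ to $f^*$. Let $H=\max(b(f^*),U)$.

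The coefficients $r(B)-1$ in $L(C)$ add up to $|C|-1$, so $L(C)\le(|C|-1)b(C)$. Moreover, $L(f^*)+b(f^*)$ is the sum of $L(C)+b^+(C)$ over the children of $f^*$. Together with the bound given by paths of at most $R$ steps, this yields

$$\Theta\le b(f^*)\le V^*,\qquad L(f^*)+b(f^*)\le k\Theta,\qquad H\le aR+c(R-1)\Delta.\tag{4}$$

**4. The critical population size.** This section gathers the results, which are proved later. We put

$$\kappa=\begin{cases}\min(a,c\delta^*),&\beta\ne\beta_0,\\ 2\min(a,c\delta^*),&\beta=\beta_0,\end{cases}\qquad \theta=\kappa q_k,\qquad Q=\lfloor\Theta/\kappa\rfloor.$$

THEOREM 4.1 (Upper bound and limiting distribution). *Suppose that*

$$\theta>\Theta\qquad\text{and}\qquad k\theta>L(f^*)+U.\tag{5}$$

*Then, for every $t>H$,*

$$\lim_{l\to\infty}\ \sup_{n\ge l^t}\ \max_{x\in E^m}\big\|P(X_n\in\cdot\mid X_0=x)-\pi^*\big\|_{TV}=0.$$

*In particular $m$ is good. Consequently,*

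$$m^*\le2(k+1)\left(1+\left\lfloor\frac1\kappa\max\Big(\Theta,\frac{L(f^*)+U}{k}\Big)\right\rfloor\right).\tag{6}$$

The maximum in (6) is at most $H$, at most $\Theta+U/k$, and equal to $\Theta$ when $U\le b(f^*)$. This gives the following corollary.

COROLLARY 4.2. *Inequality (2) holds, and*

$$m^*\le2(k+1)(1+\Theta/\kappa)+4U/\kappa.$$

*If $U\le b(f^*)$, then $m^*\le2(k+1)(Q+1)$.*

The constant $U$ may be larger than Cerf's $V^+$. The next variant shows that the terms in $2^k$ can be removed from (1) in every landscape.

PROPOSITION 4.3. *Under the hypotheses of [3], $m$ is good as soon as $\theta>\Theta$ and $m>2(\Lambda+3)+4V^+/\rho$.*

THEOREM 4.4 (Lower bounds). *Suppose that $k\ge2$, $a\le c\delta^*$, $\beta\in\{\beta_0,\beta_1\}$, and that the neighbor relation is symmetric.*

(i) *We have*
$$m^*>\frac{(k+4)\,\Theta}{\kappa\,(1+\ln(k/2))}.$$

(ii) *If the maximum defining $\Theta$ is attained at a singleton, then $m^*\ge2(k+1)(Q+1)$.*

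(iii) *If every cluster other than $f^*$ has at most $1+k/(Q+1)$ points, then $m^*>2(k+1)Q$.*

Suppose in addition that $U\le b(f^*)$. The bound (6) is then correct within a factor $3+2\ln(k/2)$. It is an equality in case (ii), and its error is less than $2(k+1)$ in case (iii). An example at the end of Section 9 shows that the term in $U$ cannot be omitted.

Our last result involves no limit. Let $\alpha_*$ be the least positive entry of $\alpha$, let $\beta_*=\min_{i,j}\beta((i,j),(i,j))$, and put

$$\phi=\frac{1-l^{-a}}{\sum_{\lambda\in f(E)}l^{-c(\bar f-\lambda)}},\qquad \gamma=\big(\alpha_*\beta_*\,m^{-2}\,l^{-a-c\Delta}\big)^R.$$

THEOREM 4.5 (Fixed perturbations). *For all $l\ge2$, $m\ge2(k+1)$, $n\ge0$ and $x\in E^m$,*

$$P\big(f^*\not\subset[X_{n+1}]\mid X_0=x\big)\le k(1-\gamma)^{\lfloor n/R\rfloor}+k\Big(1+\frac R\gamma\Big)(1-\phi^2)^{q_k}.$$

Thus, for each fixed $l$, the equilibrium probability that a maximum is missing decays exponentially in $m$.

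**5. Examples on $\{0,1\}^N$.** Let a mutation flip one uniformly chosen digit. Take $a=c=1$ and $f$ integer-valued. For any crossover satisfying (3), inequality (2) gives

$$m^*\le2(k+1)N(\Delta+1).\tag{7}$$

Since $f$ has at most $\Delta+1$ levels, (1) always exceeds $2^{N+1}/(\Delta+1)$.

Now take $\beta=\beta_0$ and $f=1+\Delta1_F$, so that $f^*=F$ and $\kappa=2$.

*Two antipodal points, $\Delta=1$.* Here $\Theta=b(f^*)=2N-1$ and $U=\lfloor N/2\rfloor$. Corollary 4.2 and Theorem 4.4(ii) give $m^*=6N$.

*A Hamming code, $\Delta=1$.* The code has minimal distance 3 and covering radius 1, and it is spanned by its words of weight 3. Hence all the singletons merge at once, $\Theta=b(f^*)=5$ and $U=1$. We obtain $m^*=6(k+1)$.

*One remote maximum.* Let $F$ consist of the word $e=1\cdots1$ and of $k-1\ge1$ words with at most $N/2$ ones. Then $v(\{e\})\ge N/2+(N/2-1)\Delta$, and Proposition 9.3 below gives $m^*>(k+1)v(\{e\})$. The order $kN\Delta$ in (7) is therefore optimal for $N\ge3$ and $2\le k\le2^{N-1}$.

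Finally, take any integer-valued $f$, the one-point crossover of [3], Section 4, and $l=2$. Then $\phi\ge1/4$, $\alpha_*=1/N$ and $\beta_*\ge1/(2N)$. By Theorem 4.5, a population of order $kN(\Delta+\ln(kN))$ contains all the maxima with equilibrium probability at least $0.99$.

**6. The losses of maxima.** A maximum $e$ is *lost at time $n$* if $e\in S_n\setminus S_{n+1}$. Suppose that $S_n$ meets $f^*$. We call a site *faithful* if, in the passage from $S_n$ to $S_{n+1}$, it draws the level $\bar f$ and does not mutate. Given the assignment of the blocks, the sites are faithful independently, each with probability at least $\phi$. Note that $1-\phi=O(l^{-\min(a,c\delta^*)})$.

LEMMA 6.1. *Let $D\subset f^*$ and let $(n_e)_{e\in D}$ be deterministic times, not necessarily distinct. The probability that each $e\in D$ is lost at time $n_e$ is at most $(1-\phi^2)^{q_k|D|}$, and it is $O(l^{-\theta|D|})$.*

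PROOF. By conditioning successively at the distinct times, we may assume that all the $n_e$ equal $n$ and that $D\subset S_n$. Condition also on the assignment of the blocks. The points of $D$ own disjoint blocks, each made of at least $q_k$ mating pairs.

A pair of faithful sites in the block of $e$ holds $(e,e)$, which the crossover preserves by (3). So every pair in these blocks must contain an unfaithful site. This gives the first bound, and the second one when $\beta\ne\beta_0$. When $\beta=\beta_0$, every site of these blocks must be unfaithful, which has probability at most $(1-\phi)^{2q_k|D|}$. □

**7. The gains of maxima.** As in [3], Section 14, we let the last site explore a path.

LEMMA 7.1. (i) *Let $i,j$ be distinct maxima, with $i\in S_0$. With probability at least $p\,l^{-w(i,j)}$, we have $j\in S_n$ for some $n\le|E|$.*

(ii) *From any state, with probability at least $p\,l^{-U}$, the set $S_n$ meets $f^*$ for some $n\le|E|$.*

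(iii) *From any state and for any $j\in E$, with probability at least $\gamma$, we have $j\in S_n$ for some $n\le R$.*

PROOF. Let $e_0,\dots,e_r$ be a path with $e_0\in S_0$. At step $u<r$, we require that site $m$ receives $e_u$, mutates to $e_{u+1}$ and is left unchanged by the crossover. This site is free, and $S_u$ has at most $m$ levels, each with at most $m$ points. Given that the previous steps succeeded, step $u$ thus has probability at least

$$\alpha_*\beta_*\,m^{-2}\,l^{-a-c(\max f(S_u)-f(e_u))}.$$

Bounding $\max f(S_u)$ by $\bar f$ yields (i) and (iii).

For (ii), take for $e_0$ a fittest point of $S_0$. Require in addition that no other site mutates and that the crossover changes nothing, which costs only a constant factor. Then $S_{u+1}\subset S_u\cup\{e_{u+1}\}$, so that $\max f(S_u)\le\max_{u'\le u}f(e_{u'})$. □

If the other sites draw the top level and do not mutate during such an exploration, no maximum is lost. Hence the state $f^*$ can be reached from every state, and the chain can stay there. This proves the uniqueness of the stationary measures and the convergence announced in Section 2.

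**8. The lifetime of a cluster.** For a cluster $C$, put

$$T(C)=|C|\,\theta-L(C).$$

If $C$ has children $C_1,\dots,C_r$, then

$$T(C)-b(C)=\sum_{u=1}^r\big(T(C_u)-b(C)\big).\tag{8}$$

We call a cluster $C\ne f^*$ *fragile* if $T(C)\le b^+(C)$. We call a cluster *sound* if none of its strict subclusters is fragile. Thus $f^*$ is sound if and only if $\theta>\Theta$. By (8), every sound cluster satisfies $T(C)>b(C)$.

At time $n$, the cluster $C$ is *full* if $C\subset S_n$, *empty* if $C\cap S_n=\varnothing$, and *partial* otherwise.

PROPOSITION 8.1. *Let $C$ be a sound cluster and let $b(C)<s\le t<T(C)$. If $S_0$ meets $C$, then $C$ is full at time $n$ w.h.p., uniformly over $l^s\le n\le l^t$.*

PROOF. If $C=\{e\}$, Lemma 6.1 shows that $e$ is lost before time $l^t$ with probability $O(l^{t-\theta})$, and $T(C)=\theta$.

We proceed by induction. Let $|C|\ge2$ and suppose the result true for the strict subclusters of $C$, which are all sound. Put $b=b(C)$ and let $T_0$ be the least value of $T$ over the children of $C$. Since no child is fragile, $T_0>b$.

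*Step 1: the result holds when $t<T_0$.* Choose $s_0\in\,]b,s[$ and put $M=\lceil l^{s_0}\rceil$. Let $i\to j$ be an arrow of $G_b$ inside $C$, and suppose that $i\in S_0$. We apply the induction hypothesis to the child containing $i$. At each time of $[M,2M]$, the point $i$ is present w.h.p. By Markov's inequality, w.h.p. it is present at $M/2$ of these times at least.

Let $\sigma_1=0$, and let $\sigma_{u+1}$ be the first time $n\ge\sigma_u+|E|$ such that $i\in S_n$. With $M'=\lfloor M/(2|E|)\rfloor$, we have w.h.p. $\sigma_{M'}\le2M$. By Lemma 7.1(i) and the strong Markov property, the probability that $\sigma_{M'}<\infty$ and that $j$ is absent up to time $\sigma_{M'}+|E|$ is at most $(1-pl^{-b})^{M'}$, which tends to 0. So w.h.p. $j$ appears before time $3M$.

Now let $S_0$ be any state meeting $C$. The set $C$ is strongly connected in $G_b$. Iterating the above along fewer than $k$ arrows, we see that w.h.p. each child of $C$ is nonempty at some time before $3kM=o(l^s)$. For each child, we apply the induction hypothesis at the first such time, with the exponents $s_0$ and $t$. It follows that w.h.p. every child is full at time $n$.

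*Step 2: the cluster does not collapse.* A *collapse* of a cluster $B$ is a time interval $[n,n']$ such that $B$ is full at $n$, empty at $n'$ and partial in between. If $B$ is full at some time and empty at a later time, a collapse of $B$ lies between these times. We show that, for $t<T(C)$, w.h.p. $[0,l^t]$ contains no collapse of $C$.

Let $\varepsilon>0$ be small, and let $B\subset C$ be a cluster with $|B|\ge2$. From any state meeting $B$, the cluster $B$ is full at time $\lceil l^{b(B)+\varepsilon/2}\rceil$ with probability at least $1/2$ for $l$ large. This follows from the induction hypothesis if $B\ne C$, and from Step 1 if $B=C$. By the Markov property, a collapse of $B$ longer than $M_B=l^{b(B)+\varepsilon}$ starts at a given time with probability at most $\exp(-p\,l^{\varepsilon/2})$. Hence, w.h.p., for all these clusters $B$, every collapse of $B$ in $[0,l^t]$ has length at most $M_B$.

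Suppose that this event occurs and that $[0,l^t]$ contains a collapse of $C$. A collapse of a cluster contains a collapse of each of its children. Choosing nested collapses down to the singletons, we obtain times $n_e\le l^t$, $e\in C$, such that $e$ is lost at time $n_e$ and

$$|n_e-n_{e'}|\le M_B\qquad\text{for every cluster }B\subset C\text{ and all distinct }e,e'\in B.\tag{9}$$

Let us count the families satisfying (9). Give each cluster a representative point, in such a way that a nonsingleton cluster has the same representative as one of its children. There are at most $l^t+1$ choices for the time of the representative of $C$. Once the time of the representative of $B$ is fixed, there are at most $(2M_B+1)^{r(B)-1}$ choices for those of its other children. The number of families is therefore $O(l^{t+L(C)+k\varepsilon})$.

By Lemma 6.1, each family is realized with probability $O(l^{-\theta|C|})$. The total is $O(l^{t-T(C)+k\varepsilon})$, which tends to 0 if $\varepsilon$ is small enough.

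*Step 3: conclusion.* Let $b<s\le t<T(C)$ and $l^s\le n\le l^t$. Choose $s_1\in\,]b,\min(s,T_0)[$ and put $n_1=\lceil l^{s_1}\rceil$. By Step 1, w.h.p. $C$ is full at time $n_1$. By Step 2, w.h.p. it is then nonempty at time $n-n_1\ge n_1$. By Step 1 again, w.h.p. it is full at time $n$. □

PROOF OF THEOREM 4.1. Conditions (5) say that $f^*$ is sound and that $T(f^*)>U$. Hence $T(f^*)>H$. Given $t>H$, choose $s\in\,]H,\min(t,T(f^*))[$ and put $n_0=\lceil l^s\rceil$.

Since $s>U$, repeated use of Lemma 7.1(ii) shows that, from any state, w.h.p. the chain meets $f^*$ before time $n_0/2$. We apply Proposition 8.1 at the first such time, with exponents slightly below and slightly above $s$. We obtain that w.h.p. $f^*\subset S_{n_0}$. This holds uniformly in the initial state. By the Markov property at time $n-n_0$, w.h.p. $f^*\subset S_n$, uniformly over $n\ge n_0$.

Given that $f^*\subset S_n$, w.h.p. all the sites draw the level $\bar f$. Conditionally on this event, $X_{n+1}$ has law $\pi^*$. This proves the convergence. Finally, (5) holds for every $m$ at least equal to the right-hand side of (6). □

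**9. The lower bounds.** Until the final example, we assume the hypotheses of Theorem 4.4. Thus $\kappa=2a$ for $\beta_0$ and $\kappa=a$ for $\beta_1$. We write $P_F$ for the law of $(S_n)$ started from the state $F$.

If $X_n\in K^*$ and no site mutates, then $S_n=f^*$, because the crossover creates no new point. Therefore

$$m\text{ good}\quad\Longrightarrow\quad\nu_l(f^*)\to1,\tag{10}$$

where $\nu_l(f^*)$ is the mass of the single state $f^*$. Moreover, if $\mathcal A$ is a set of states and $F\notin\mathcal A$, decomposing the stationary chain according to its last visit to $F$ gives

$$\nu_l(\mathcal A)\ge\nu_l(F)\,E_F\big[\text{number of visits to }\mathcal A\text{ before returning to }F\big].\tag{11}$$

LEMMA 9.1 (Forced loss). *Let $F\subset f^*$ with $h=|F|\ge2$. Suppose that $e\in F$ has a neighbor $e'$ outside $f^*\setminus F$. Then*

$$P_F\big(S_1\cap f^*=S_2=F\setminus\{e\}\big)\ge p\,l^{-\kappa q_h}.$$

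PROOF. At the first step, no free site receives $e$. For $\beta_0$, the $2q_h$ sites of the block of $e$ mutate to $e'$. For $\beta_1$, one site in each pair of this block mutates to $e'$, and both children copy it. No other site mutates. This has probability at least $p\,l^{-\kappa q_h}$ and gives $S_1=(F\setminus\{e\})\cup\{e'\}$. At the second step, w.h.p. all the sites are faithful. □

LEMMA 9.2 (Slow recovery). *Let $D$ be a nonempty proper subset of $f^*$ and let $F=f^*\setminus D$. Let $\sigma$ be the first time at which $S_n$ meets $D$ or is disjoint from $f^*$. Then*

$$P_F(\sigma\le n)=O\big(n\,l^{-\min(v(D),\,\kappa m/2)}\big).$$

PROOF. For all the maxima to disappear in one step, $m$ sites must be unfaithful if $\beta=\beta_0$, and at least $\lceil m/2\rceil$ if $\beta=\beta_1$. This has probability $O(l^{-\kappa m/2})$ at each step.

It remains to treat the case where $S_\sigma$ meets $D$. Say that $i$ *begets* $j$ at time $u$ if $S_u$ meets $f^*$ and some site receives $i$ in the selection from $S_u$, then holds $j$ after the mutation. Given the past, this has probability at most

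$$m\,l^{-c(\bar f-f(i))-a1_{i\ne j}},$$

and it is impossible unless $j$ equals $i$ or is a neighbor of $i$. For $u<\sigma$, every point of $S_{u+1}$ is begotten by a point of $S_u$.

Trace back the ancestors of a point of $S_\sigma\cap D$ until a maximum is met. We obtain a sequence $e_0,\dots,e_r$, each term begetting the next at consecutive times, with $e_0\in F$, $e_r\in D$ and $e_1,\dots,e_{r-1}\notin f^*$. The sum of the corresponding exponents is at least $c\delta^*(r-1)$. It is also at least $v(D)$, as we see by erasing the loops. Summing over the starting times and the sequences, we get the bound

$$n\sum_{r\ge1}k\,(m|E|)^r\,l^{-\max(v(D),\,c\delta^*(r-1))}=O(n\,l^{-v(D)}).\qquad\square$$

PROPOSITION 9.3. *If $m$ is good, then every $D\subset f^*$ with $1\le d=|D|\le k/2$ satisfies*

$$v(D)<\kappa\,(q_k+\dots+q_{k-d+1})\le\frac{\kappa md}{k+4}.$$

PROOF. Let $\chi$ be the middle term. The second inequality holds because $2(k-d+2)\ge k+4$. In particular, $\chi<\kappa m/2$.

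Order $D$ by decreasing graph distance to $E\setminus D$. Each point then has a neighbor which comes later or lies outside $D$. By $d$ applications of Lemma 9.1, the chain goes from $f^*$ to $f^*\setminus D$, without returning to the state $f^*$, with probability at least $p\,l^{-\chi}$.

Suppose that $v(D)\ge\chi$. By Lemma 9.2, the chain then stays away from the state $f^*$ for an expected time at least $p\,l^{\chi}$. Inequality (11) gives $1-\nu_l(f^*)\ge p\,\nu_l(f^*)$, which contradicts (10). □

PROOF OF THEOREM 4.4. (i) Let $\Theta_1$ be the maximum of $v(D)/|D|$ over $1\le|D|\le k/2$. Proposition 9.3 gives $m^*>(k+4)\Theta_1/\kappa$. Since $w$ is symmetric, every nonempty proper subset $D$ of $f^*$ satisfies

$$v(D)\le\Theta_1\min(|D|,k-|D|).$$

Let $C\ne f^*$ be a cluster. Then $b^+(C)=v(C)\le k\Theta_1/2$. For $t<b^+(C)$, let $n_t$ be the number of members of $\mathscr C_t$ contained in $C$. Each such member $B$ satisfies $v(B)>t$, whence $|B|\ge\max(1,t/\Theta_1)$. Besides, $n_t-1$ is the sum of $r(B)-1$ over the clusters $B\subset C$ with $b(B)>t$. Therefore

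$$\frac{L(C)+b^+(C)}{|C|}=\int_0^{b^+(C)}\frac{n_t}{|C|}\,dt\le\int_0^{k\Theta_1/2}\min\Big(1,\frac{\Theta_1}t\Big)\,dt=\Theta_1\Big(1+\ln\frac k2\Big).$$

This proves (i).

(ii) Here $\Theta=v(\{e\})$ for some $e$. By Proposition 9.3, every good $m$ satisfies $\kappa q_k>\Theta$, that is, $q_k\ge Q+1$.

(iii) We may assume that $Q\ge1$. We show that $m=2(k+1)Q$ is not good. Since $\theta=\kappa Q\le\Theta$, fragile clusters exist, and those which are minimal for inclusion are sound. Among the clusters which are both fragile and sound, let $C$ minimize $T$. Put $t^*=T(C)$ and $d=|C|$. Note that $t^*\le d\theta<\kappa m/2$. The hypothesis $(d-1)(Q+1)\le k$ implies

$$q_h=Q\qquad\text{for }k-d+1\le h\le k.\tag{12}$$

We claim that, for $t<t^*$, every $B\in\mathscr C_t$ is sound and satisfies $T(B)>t$. First, $B\ne f^*$ because $t<b^+(C)$. If $B$ were not sound, it would have a fragile and sound strict subcluster $C'$. We would then have $T(C')\le b^+(C')\le b(B)\le t<t^*$, contrary to the choice of $C$. Finally, $T(B)\ge t^*$ if $B$ is fragile, and $T(B)>b^+(B)>t$ otherwise. This proves the claim.

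Enumerate $C=\{e_1,\dots,e_d\}$ so that each subcluster is an interval. If $d\ge2$, then $C$ is a union of members of $\mathscr C_a$. These are the connected components of $f^*$ for the neighbor relation, and their strict subclusters are singletons. We order each of them by decreasing distance to its complement in $E$. In all cases, $e_j$ then has a neighbor outside $D_j=\{e_1,\dots,e_j\}$. Put $F_j=f^*\setminus D_j$ and $F_0=f^*$.

For $j<d$, let $t_j$ be the value of $b$ at the smallest cluster containing $e_j$ and $e_{j+1}$. Let $t_d=t^*$. Then $t_j\le t^*$ for all $j$, and

$$t_1+\dots+t_d=L(C)+T(C)=d\theta.\tag{13}$$

For $t<t_j$, both $D_j$ and $F_j$ are unions of members of $\mathscr C_t$. In particular, $v(D_j)\ge t_j$.

Take $t=t_j-\varepsilon$, with $\varepsilon>0$ so small that $t$ is positive and is not a value of $b$. Start the chain from $F_j$. By Lemma 9.2, w.h.p. no point of $D_j$ appears up to time $l^t+1$. By the claim and Proposition 8.1, w.h.p. $F_j\subset S_n$, uniformly over $l^t/2\le n\le l^t$. If $S_n\cap f^*=F_j$ and all the sites are faithful, then $S_{n+1}=F_j$. So the expected number of visits to $F_j$ before reaching $F_{j-1}$ is at least $p\,l^t$.

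Lemma 9.1, (11) and (12) now yield

$$\nu_l(F_j)\ge p\,l^{\,t_j-\varepsilon-\theta}\,\nu_l(F_{j-1}),$$

where $p$ may depend on $\varepsilon$. Multiplying these inequalities and using (13), we obtain $\nu_l(F_d)/\nu_l(f^*)\ge p\,l^{-d\varepsilon}$ for every small $\varepsilon$.

Each nonzero transition probability of $(S_n)$ is equivalent to a positive constant times a power of $l$. By the tree formula for stationary measures ([9], Chapter 6, Lemma 3.1), applied on the recurrent class, the same is true of the ratio $\nu_l(F_d)/\nu_l(f^*)$. Its exponent must be nonnegative, so the ratio does not tend to 0. By (10), $m$ is not good. □

*An example where $U$ governs the critical size.* Let $E=\mathbb Z/3\mathbb Z$, $\alpha(i,i+1)=1$, $\beta=\beta_0$ and $a=c=1$. For an integer $A\ge3$, let $f(0)=A+2$, $f(1)=A+1$ and $f(2)=1$. Then $\Theta=0$, $U=A+2$, and (6) gives $m^*\le2U+4$.

Take $m=A+1$. The chain jumps from $\{0\}$ to $\{1\}$ with probability $l^{-m}$. From a state containing 1 but not 0, it loses 1 with probability $O(l^{-m})$ and creates 0 with probability $O(l^{-A-1})$. It thus remains among these states for an expected time at least $p\,l^m$. By (10) and (11), which are still valid here, $m$ is not good. Hence $U\le m^*\le2U+4$.

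## APPENDIX

PROOF OF PROPOSITION 4.3. We use three facts from [3] about the attractors $K$ of the unperturbed process, their fitness $f(K)$ and their communication cost $V$.

(a) The measure $\mu_l$ concentrates on the attractors which are roots of directed spanning trees of minimal total cost, all arrows leading to the root ([3], Section 12).

(b) If $f(K')<f(K)$, then $V(K,K')\ge\rho\,(m/4-(\Lambda+3)/2)$ ([3], Corollary 13.4 and Lemma 13.5).

(c) If $f(K)<\bar f$, there is $K'$ with $f(K')>f(K)$ and $V(K,K')\le V^+$ ([3], Lemma 14.2).

By hypothesis, the bound in (b) exceeds $V^+$. Consider a tree rooted at $K$, with $f(K)<\bar f$, and take $K'$ as in (c). The branch from $K'$ to $K$ contains an arrow which decreases the fitness. Deleting this arrow and adding $K\to K'$ produces a cheaper tree. By (a), the $\nu_l$-probability of meeting $f^*$ therefore tends to 1.

Since $f^*$ is sound, we may apply Proposition 8.1 to the stationary chain. It shows that the $\nu_l$-probability of containing $f^*$ tends to 1. We conclude as in the proof of Theorem 4.1. □

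PROOF OF THEOREM 4.5. Fix $e\in f^*$ and put $\eta=(1-\phi^2)^{q_k}$. By Lemma 7.1(iii), from any state, $e$ is absent from $S_0,\dots,S_u$ with probability at most $(1-\gamma)^{\lfloor u/R\rfloor}$. We decompose according to the last loss of $e$, if any, and use Lemma 6.1:

$$P(e\notin S_n)\le(1-\gamma)^{\lfloor n/R\rfloor}+\eta\sum_{u\ge0}(1-\gamma)^{\lfloor u/R\rfloor}=(1-\gamma)^{\lfloor n/R\rfloor}+\frac{R\eta}\gamma.$$

If $e\in S_n$ and $e\notin[X_{n+1}]$, then no site of the block of $e$ has drawn the level $\bar f$. This has probability at most $\eta$. Summing over $e\in f^*$ completes the proof. □
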